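# Backward uniqueness for relaxed Dirichlet parabolic problems: a contrast threshold for the inverse-square measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogenization of parabolic Dirichlet problems with varying coefficients and domains produces a term $F(x,t)y\mu$, where $\mu$ is a time-independent measure and $\alpha\le F\le\beta$. We ask whether the final value of a solution of the limit problem determines its past, when the principal part is the Laplacian. Let $N\ge2$, $\mu=\lambda|x|^{-2}dx$ and $\kappa=\lambda\alpha\ge1$. The answer is positive in every bounded open set containing the origin if $\beta/\alpha-1\le c_0\kappa^{-1/2}$. It is negative in the unit ball, for a suitable $F$, if $\beta/\alpha-1\ge C_0\kappa^{-1/2}$ and $N=2$, or if $\beta/\alpha-1\ge C_0\kappa^{-1/2}\log(1+\kappa)$ and $N\ge3$. For $N\ge3$, we also obtain a counterexample in the ball with a real potential in $L^\infty_tL^{N/2}_x$. An application to a control problem with final observation is given.

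## 1. Introduction

This paper concerns the information carried by the final state of a homogenized parabolic problem. For $T>0$ and $\Omega\subset\mathbb R^N$ bounded and open, Calvo-Jurado and Casado-Díaz [4] consider Dirichlet problems in which both the diffusion matrix and the open subset of $\Omega$ vary (see [5] for the elliptic case). The limit equations have the form

$$\partial_ty-\operatorname{div}A(x,t)\nabla y+F(x,t)\,y\,\mu=f\quad\text{in }\Omega\times(0,T).\tag{1.1}$$

Here $\mu$ is a nonnegative measure in $\Omega$ vanishing on sets of capacity zero, and $0<\alpha\le F\le\beta$. They prove that the states converge in $L^2(\Omega)$ at every time, which allows them to treat design problems whose cost depends on $y(\cdot,T)$.

It is then natural to ask whether $y(\cdot,T)$ determines the earlier states once the source has been switched off. A matrix $A$ which is irregular in time can destroy this property, by the examples of Miller [18], Mandache [16] and Del Santo and Prizzi [6]. Our question is whether the new term can destroy it by itself. So we take $A=I$ and study

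$$\partial_ty-\Delta y+F(x,t)\,y\,\mu=0.\tag{1.2}$$

We show that it can, for $N\ge2$ and $\mu=\lambda|x|^{-2}dx$, a measure which is finite when $N\ge3$. For $\lambda\alpha\ge1$, the relevant quantity is

$$\sqrt{\lambda\alpha}\,\Big(\frac\beta\alpha-1\Big).\tag{1.3}$$

If (1.3) is small, backward uniqueness holds for every measurable $F$ (Theorem 4.1). If it exceeds a constant ($N=2$), or a constant times $\log(1+\lambda\alpha)$ ($N\ge3$), then for a suitable $F$ a nonzero solution in the unit ball vanishes at time $T$ (Theorem 3.1). In particular, any contrast $\beta/\alpha>1$ is enough when $\lambda$ is large. Our function $F$ is continuous except at the point $(0,T)$, and we prove that no continuous $F$ gives a counterexample. We do not know whether the logarithm is needed, and we do not treat $N=1$.

Backward uniqueness for (1.2) is classical when $F$ is uniformly $C^1$ in time [15], or when the potential $V=F\mu$ maps $H^1_0$ boundedly into $L^2$ [1]. The closest earlier result is due to Kukavica [12] (see also the Carleman inequalities in [7,11]). It gives backward uniqueness in $\mathbb R^N$ for $V\in L^\infty_tL^p_x$ with $p>N/2$, and for $p=N/2$ under an additional continuity and smallness assumption. Theorem 3.2 shows that, for the Dirichlet problem in a ball, the endpoint bound alone is not sufficient.

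For inverse-square potentials, unique continuation is studied in [9] when the singular coefficient does not depend on time. Strong unique continuation in the space variable is proved in [2] without restriction on the size of the coefficient. In the whole space, backward uniqueness for finite energy solutions also holds without such a restriction, by the exterior domain theorem of [8] and spatial unique continuation. Thus the boundary is essential in our example. We know of no earlier counterexample with the Laplacian as principal part and a real potential bounded by $C|x|^{-2}$.

The example comes from a spiral wave in $\mathbb R^N$ which decays exponentially in space and time, and which is sustained by a slowly rotating perturbation of the potential. We reflect this wave on an expanding sphere and apply the Appell transformation. This use of the Appell transformation goes back to an example of Escauriaza in cones (see [14]). The idea of patching exact solutions and absorbing the error into a potential is that of Meshkov [17], whose potentials are complex.

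## 2. Notations

We write $Q_T=\Omega\times(0,T)$. As in [4], $\mathcal F_\alpha^\beta(Q_T)$ is the set of pairs $(F,\mu)$ where $\mu$ is a nonnegative Borel measure, vanishing on sets of capacity zero and outer regular with respect to quasi-open sets, and $F$ is measurable with $\alpha\le F\le\beta$. The measure

$$\mu_\lambda=\lambda|x|^{-2}dx,\qquad\lambda>0,$$

is admissible for $N\ge2$. We set $\mathcal V_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega)$. A cut-off at the origin shows that $C_c^\infty(\Omega\setminus\{0\})$ is dense in $\mathcal V_{\mu_\lambda}$.

**Definition 2.1.** A solution of (1.2) in $(t_0,t_1)$ is a function $y\in L^2(t_0,t_1;\mathcal V_\mu)$, with $\partial_ty\in L^2(t_0,t_1;\mathcal V_\mu')$, such that

$$\langle\partial_ty,v\rangle+\int_\Omega\nabla y\cdot\nabla v\,dx+\int_\Omega Fyv\,d\mu=0\quad\text{for a.e. }t,\quad\forall v\in\mathcal V_\mu .$$

It belongs to $C^0([t_0,t_1];L^2(\Omega))$. We say that *backward uniqueness* holds if, whenever $0\le t_0<t_1\le T$, the only solution with $y(\cdot,t_1)=0$ is zero.

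For $X\in\mathbb R^N$, we put $r=|X|$, $\hat X=X/r$, $\partial_\theta=X_1\partial_2-X_2\partial_1$ and $Z_m=(\hat X_1+i\hat X_2)^m$. We denote by $R_\vartheta$ the rotation of angle $\vartheta$ in the first two variables, and by $\nabla_{\rm tan}$ the component of the gradient tangent to the spheres. For a function of the form $v=a(r)\cdot\hat X$, we have

$$v^2+r^2|\nabla_{\rm tan}v|^2=|a(r)|^2.\tag{2.4}$$

Given $c\ge0$ and an integer $m\ge1$, we define

$$\nu_m=\Big(c+\big(m+\tfrac{N-2}2\big)^2\Big)^{1/2},\qquad\rho_m=\big(\nu_m^2-\tfrac14\big)^{1/2},\qquad q_m(r)=1-\rho_m^2/r^2 .$$

Then

$$(-\Delta+cr^{-2})\big(r^{\frac{1-N}2}f(r)Z_m\big)=r^{\frac{1-N}2}\big(-f''+\rho_m^2r^{-2}f\big)Z_m .$$

In terms of Bessel functions, let

$$j_m(z)=\sqrt{\pi z/2}\,J_{\nu_m}(z),\qquad n_m(z)=\sqrt{\pi z/2}\,Y_{\nu_m}(z),\qquad h_m=j_m+in_m .$$

These functions solve $f''+q_mf=0$, and $j_mn_m'-j_m'n_m=1$. For fixed $c$ and $m$, we have the expansion

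$$h_m(z)=e^{i(z-\pi\nu_m/2-\pi/4)}\big(1+O(1/z)\big),\qquad z\to\infty,\quad|\arg z|\le\pi/2,\tag{2.5}$$

which can be differentiated.

For $f=j_m$ or $f=n_m$, and $r>\rho_m$, the function $f'^2+q_mf^2$ is nondecreasing and $f'^2/q_m+f^2$ is nonincreasing. Both tend to $1$ at infinity. Therefore

$$q_m\le f^2+f'^2\le1/q_m\qquad\text{for }r>\rho_m.\tag{2.6}$$

## 3. Nonuniqueness results

In this section $\Omega$ is the unit ball. Our main result is the following.

**Theorem 3.1.** *For $N\ge2$, there exists $C_0=C_0(N)$ with the following property. Assume that $T>0$, $\kappa=\lambda\alpha\ge1$ and*

$$\sqrt\kappa\,\Big(\frac\beta\alpha-1\Big)\ge\begin{cases}C_0&\text{if }N=2,\\ C_0\log(1+\kappa)&\text{if }N\ge3.\end{cases}\tag{3.7}$$

*Then there exist $F$ with $(F,\mu_\lambda)\in\mathcal F_\alpha^\beta(Q_T)$, a time $t_0\in(0,T)$, and a solution $y$ of (1.2) in $(t_0,T)$, with $\mu=\mu_\lambda$, such that*

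$$y(\cdot,t)\ne0\quad\forall t\in[t_0,T),\qquad y(\cdot,T)=0.\tag{3.8}$$

*The function $F$ is smooth in $\overline\Omega\times[0,T)$ and continuous in $\overline{Q_T}\setminus\{(0,T)\}$.*

The same construction gives:

**Theorem 3.2.** *For $N\ge3$ and $T>0$, there exist $t_0\in(0,T)$ and real functions $V,y$, smooth in $\overline\Omega\times[t_0,T)$, such that $V\in L^\infty(t_0,T;L^{N/2}(\Omega))$, $y\in C^0([t_0,T];H^1_0(\Omega))$, $\partial_ty-\Delta y+Vy=0$, and (3.8) holds.*

We need three lemmas. The first one converts an error into a real potential, even when the approximate solution changes sign. We denote by $\partial^i$ any derivative of order $i\ge0$ in the variables $(X,\tau)$.

**Lemma 3.3.** *Let $L=\partial_\tau-\Delta+B\cdot\nabla+W_0$ have smooth real coefficients in an open subset of $\mathbb R^N\times\mathbb R$. Let $v$ be smooth and real, and put $E=Lv$. If $|v|+|\nabla v|>0$ on $\operatorname{supp}E$, there exist smooth real functions $\Phi,w$, supported in $\operatorname{supp}E$, such that*

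$$L(ve^\Phi)=w\,ve^\Phi .$$

*They do not depend on $\tau$ if the data do not. Assume moreover that, on $\operatorname{supp}E$, we have $|B|\le1$ and*

$$|v|+|\nabla v|\ge s/K,\qquad|\partial^iv|\le Ks\ \ (i\le3),\qquad|\partial^iE|\le\delta s\ \ (i\le2),\tag{3.9}$$

*for a positive function $s$ and constants $K\ge1$, $\delta\le1$. Then $|\Phi|+|\nabla\Phi|+|w|\le C(N,K)\delta$.*

**Proof.** Let $g=E/(2v^2+2|\nabla v|^2)$, extended by zero outside $\operatorname{supp}E$, and take $\Phi=vg$. Since $E-2\nabla v\cdot\nabla\Phi=2gv^2-2v\nabla v\cdot\nabla g$, the equation holds with

$$w=2gv-2\nabla v\cdot\nabla g+\partial_\tau\Phi-\Delta\Phi+B\cdot\nabla\Phi-|\nabla\Phi|^2 .$$

From (3.9) we get $|\partial^ig|\le C\delta/s$ and $|\partial^i\Phi|\le C\delta$ for $i\le2$, which gives the estimate. ∎

In the region $r\ge1$, multiplying $v$, $E$ and $s$ by $r^{(N-1)/2}$ only changes the constants in (3.9). We will therefore check (3.9) for $\tilde v=r^{(N-1)/2}v$ and $\tilde E=r^{(N-1)/2}E$.

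The second lemma constructs the rotating wave. For $\omega\ge0$, we put

$$L_\omega=-\Delta-\omega\partial_\theta+cr^{-2}-1,\qquad k_m=\sqrt{1+im\omega}\quad(\operatorname{Re}k_m>0).$$

Since $\partial_\theta Z_m=imZ_m$, the real operator $L_\omega$ annihilates, in $\mathbb R^N\setminus\{0\}$, the functions

$$\mathcal J_m=r^{\frac{1-N}2}j_m(k_mr)Z_m,\qquad\mathcal H_m=r^{\frac{1-N}2}h_m(k_mr)Z_m .$$

**Lemma 3.4.** *There exist $c_*,C_1>0$, depending only on $N\ge2$, such that the following holds for $c=0$ and for every $c\ge c_*$. There are an integer $\ell\ge1$, equal to $1$ if $N\ge3$, a number $\omega\in(0,1/\ell)$, and real functions $w\in C_c^\infty(\mathbb R^N\setminus\{0\})$ and $u\in C^\infty(\mathbb R^N\setminus\{0\})$, such that:*

(i) *$L_\omega u=wu$ in $\mathbb R^N\setminus\{0\}$.*

(ii) *Near the origin, $u$ is the real part of a finite linear combination of the $\mathcal J_m$. For large $r$, $u=\operatorname{Re}\mathcal H_\ell$.*

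(iii) *If $c\ge c_*$, then $r^2|w|\le C_1\sqrt c$ for $N=2$, and $r^2|w|\le C_1\sqrt c\,\log c$ for $N\ge3$.*

**Proof.** We will apply Lemma 3.3 to

$$v=(1-\chi(r))\,u_{\rm in}+\chi(r)\operatorname{Re}\mathcal H_\ell ,$$

where $u_{\rm in}$ is the real part of a fixed combination of the $\mathcal J_m$. The smooth function $\chi$ does not depend on $\omega$, takes values in $[0,1]$, vanishes near zero and equals $1$ for large $r$.

The error $E=L_\omega v$ is supported in the compact set $\Sigma=\{X:r\in\operatorname{supp}\chi'\}$. On $\Sigma$, the functions $v$, $E$ and their derivatives depend continuously on $\omega$. So it is enough to check the assumptions of Lemma 3.3 on $\Sigma$ for $\omega=0$, with a continuous $s$. They then hold, with doubled constants, for small $\omega>0$, and we take $u=ve^\Phi$.

From now on $\omega=0$, and we write $j,n,\rho,q$ for $j_\ell,n_\ell,\rho_\ell,q_\ell$. The constants $C$ depend only on $N$.

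*Case $c=0$.* Take $\ell=1$ and $u_{\rm in}=\operatorname{Re}\mathcal J_1$. Then

$$\tilde v=j\hat X_1-\chi n\hat X_2,\qquad\tilde E=(\chi''n+2\chi'n')\hat X_2.\tag{3.10}$$

Let $\chi$ pass from $0$ to $1$ in a compact interval where $j>0$. By (2.4), $|v|+|\nabla v|>0$ on $\Sigma$, and no estimate is required.

*Case $N=2$, $c$ large.* Take $\ell=\lfloor c^{1/4}/2\rfloor$ and $u_{\rm in}=\operatorname{Re}(\mathcal J_\ell-i\mathcal J_{3\ell})$. As $c\to\infty$, we have $\rho\sim\rho_{3\ell}\sim\sqrt c$ and

$$\nu_{3\ell}-\nu_\ell=\frac{8\ell^2}{\nu_{3\ell}+\nu_\ell}\to1 .$$

The function $f=h_{3\ell}-e^{-i\pi(\nu_{3\ell}-\nu_\ell)/2}h_\ell$ solves $f''+qf=8\ell^2r^{-2}h_{3\ell}$, and $f,f'$ tend to zero at infinity by (2.5). Variation of constants and (2.6) give $|f|+|f'|\le C\ell^2/r$ for $r\ge4\rho$. Taking real parts, we obtain, for $R\ge4$,

$$|j_{3\ell}-n|+|j_{3\ell}'-n'|\le C/R+o(1)\quad\text{in }r\ge R\rho,\quad\text{as }c\to\infty.\tag{3.11}$$

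Let $\chi(r)=\chi_0(r/(R\rho))$, where $\chi_0$ is a fixed function passing from $0$ to $1$ in $[1,2]$. With $\theta$ the polar angle,

$$\tilde v=j\cos\ell\theta+(1-\chi)j_{3\ell}\sin3\ell\theta-\chi n\sin\ell\theta .$$

By (3.11), on $\Sigma$ the vector $(\tilde v,\partial_r\tilde v)$ differs by at most $C/R+o(1)$ from

$$a_1(j,j')+a_2(n,n'),\qquad a_1=\cos\ell\theta,\quad a_2=(1-\chi)\sin3\ell\theta-\chi\sin\ell\theta .$$

When $a_1=0$, we have $\sin3\ell\theta=-\sin\ell\theta$, and so $|a_2|=1$. By compactness, $|a_1|+|a_2|$ is bounded below by an absolute positive constant. The vectors $(j,j')$ and $(n,n')$ are bounded and have determinant $1$. Fixing $R$ large, and then $c_*$ large, we get $|\tilde v|+|\partial_r\tilde v|\ge1/C$ on $\Sigma$.

On $\Sigma$, the derivatives of $\tilde v$ are bounded, and those of $\tilde E$ are $O(1/\rho)$, because each term of $\tilde E$ contains a derivative of $\chi$. Thus (3.9) holds with $s=1$ and $\delta=C/\rho$. Since $r\le2R\rho$ on $\Sigma$, (iii) follows.

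*Case $N\ge3$, $c$ large.* Take again $\ell=1$ and $u_{\rm in}=\operatorname{Re}\mathcal J_1$, so that (3.10) holds and $\rho\sim\sqrt c$. We raise $\chi$ in two steps.

In $I=[\rho+\frac12,\rho+1]$, let $\chi$ pass from $0$ to $\rho^{-3}$, with derivatives $O(\rho^{-3})$. Since $q\le0$ in $(0,\rho]$, both $j(\rho)$ and $j'(\rho)$ are positive. Since $0\le q\le1$ afterwards, we have in $[\rho,\rho+1]$

$$j(r)\ge j(\rho)\cos(r-\rho)+j'(\rho)\sin(r-\rho),\qquad|j'(r)|\le j(\rho)+j'(\rho).$$

Hence $|j'|\le Cj$ in $I$. Also $q\ge1/(4\rho)$ in $I$, so (2.6) gives $j\ge\rho^{-1/2}/C$ and $|n|+|n'|\le C\rho^{1/2}$ there.

By (2.4), the function $j\hat X_1$ satisfies the first two conditions of (3.9) with

$$s=j\,(|\hat X_1|+1/\rho)\ge\rho^{-3/2}/C .$$

The functions $\chi n\hat X_2$ and $\tilde E$, and their derivatives, are $O(\rho^{-5/2})=O(s/\rho)$. So (3.9) holds for $r\in I$, with $\delta=C/\rho$.

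We keep $\chi=\rho^{-3}$ up to $r=2\rho$, and then let it grow only where $j$ is not small. Fix smooth functions $\psi_0,\psi_1$ with values in $[0,1]$. The first is supported in $(2,3)$ and equals $1$ in $[\frac94,\frac{11}4]$. The second vanishes in $[-\frac14,\frac14]$ and equals $1$ outside $(-\frac12,\frac12)$. For $r\ge2\rho$, put

$$\psi(r)=\psi_0(r/\rho)\,\psi_1(j(r)),\qquad\chi(r)=\exp\Big(-3\log\rho\ \frac{\int_r^\infty\psi}{\int_{2\rho}^\infty\psi}\Big).$$

In this region $q\ge3/4$. By Sturm's theorem, every interval of length $8$ contains a critical point of $j$. By (2.6), $j^2\ge3/4$ at that point, while $j'^2\le4/3$ throughout the region. Therefore $\int\psi\ge\rho/C$, and

$$|\chi^{(i)}|\le C\chi\,\frac{\log\rho}\rho,\qquad1\le i\le4.\tag{3.12}$$

Take $s=|\hat X_1|+\chi|\hat X_2|+1/\rho$. The Wronskian identity and (3.12) give

$$|\tilde v|+|\partial_r\tilde v|\ge(|\hat X_1|+\chi|\hat X_2|)/C .$$

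Since $|j|\ge1/4$ on $\operatorname{supp}\psi$, (2.4) gives $|\tilde v|+|\nabla_{\rm tan}\tilde v|\ge1/(C\rho)$ there. This proves the first condition of (3.9). The other two follow from (3.10) and (3.12), with $\delta=C\rho^{-1}\log\rho$. As $r\le3\rho$ on $\Sigma$, we obtain (iii). ∎

We now fix the objects given by Lemma 3.4, and allow the constants to depend on them. Write $k=k_\ell=k'+ib$, where $k'>0$ and $0<b<1$. The function $Y_0(X,\tau)=e^{-\tau}u(R_{-\omega\tau}X)$ satisfies

$$\partial_\tau Y_0-\Delta Y_0+\big(cr^{-2}-w(R_{-\omega\tau}X)\big)Y_0=0 .$$

For large $r$, it is given by

$$Y_0=r^{\frac{1-N}2}\operatorname{Re}(f_0Z_\ell),\qquad f_0(r,\tau)=e^{-k^2\tau}h_\ell(kr).$$

The third lemma imposes the Dirichlet condition on the sphere $r=b\tau$.

**Lemma 3.5.** *For $\tau_0$ large, there exist real functions $Y,w_1$, smooth in $\{0<r\le b\tau,\ \tau\ge\tau_0\}$, such that*

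$$\partial_\tau Y-\Delta Y+WY=0,\qquad W=cr^{-2}-w(R_{-\omega\tau}X)-w_1,\qquad Y=0\ \text{ on }r=b\tau.\tag{3.13}$$

*For $r\le b\tau/2$, we have $Y=Y_0$ and $w_1=0$. For $r\ge b\tau/2$, we have $|w_1|\le C\tau^{-3}$ and $|Y|+|\nabla Y|\le Ce^{-\tau}$.*

**Proof.** Let $p(r)=kh_\ell'(kr)/h_\ell(kr)$. By (2.5), $p$ is holomorphic for large $|r|$ in a sector around the positive axis, where $p=ik+O(r^{-2})$ and $p'=O(r^{-3})$.

Put $d=b\tau-r$ and $f=f_0\,G(d,\tau)$. Then

$$(\partial_\tau-\partial_r^2+\rho_\ell^2r^{-2})f=f_0\,\mathcal MG,\qquad\mathcal MG=G_\tau-G_{dd}+\big(b+2p(b\tau-d)\big)G_d .$$

Let $\gamma(\tau)=-b-2p(b\tau)$, which tends to $\gamma_\infty=b-2ik'$. For $G_0=1-e^{-\gamma d}$, we find

$$\mathcal MG_0=\Big(\gamma'd+2\gamma\big(p(b\tau-d)-p(b\tau)\big)\Big)e^{-\gamma d}.$$

Since $\operatorname{Re}\gamma_\infty>0$, this function and its derivatives are $O(\tau^{-3})$, uniformly for $0\le d\le b\tau/2$.

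We remove the error near the boundary by solving

$$\mathcal MG_1=-\mathcal MG_0,\qquad G_1=\partial_dG_1=0\quad\text{on }d=0 .$$

In each complex polydisc $\{|d|<1,\ |\tau-\tau_1|<1\}$, with $\tau_1$ real and large, the coefficients are holomorphic and uniformly bounded, and the right-hand side is holomorphic and $O(\tau_1^{-3})$. The linear Cauchy–Kovalevskaya theorem gives a holomorphic solution which is $O(\tau_1^{-3})$ in a smaller polydisc, whose radius does not depend on $\tau_1$. By uniqueness, these solutions agree on overlaps. They define $G_1$ for $0\le d\le d_0$, with $d_0>0$ fixed, and all derivatives of $G_1$ are $O(\tau^{-3})$.

Take $\eta$ smooth, equal to $1$ in $[0,\frac14]$ and to $0$ in $[\frac12,\infty)$, and set

$$G=1-\eta\Big(\frac d{b\tau}\Big)e^{-\gamma d}+\eta\Big(\frac d{d_0}\Big)G_1 .$$

Then $G=0$ for $d=0$, and $G=1$ for $d\ge b\tau/2$. The error $\mathcal MG$ is supported in $d_0/4\le d\le b\tau/2$, and it is $O(\tau^{-3})$ together with its derivatives.

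As $\tau\to\infty$, $G$ converges to $1-e^{-\gamma_\infty d}$, uniformly with its derivatives. So, in the region $d_0/4\le d\le b\tau/2$, we have $|G|\ge1/C$ and

$$\frac{\partial_rf}f=-\frac b2-\frac{S'(d)}{S(d)}+o(1),\qquad S(d)=\sinh(\gamma_\infty d/2).$$

Now $S(0)=0$ and $(\operatorname{Im}(S'\bar S))'=-bk'|S|^2$. Hence $\operatorname{Im}(S'/S)<0$ for $d>0$, and its limit at infinity is $-k'$. Thus $\operatorname{Im}(\partial_rf/f)\ge1/C$ in that region, for large $\tau$.

We apply Lemma 3.3 with $L=\partial_\tau-\Delta+cr^{-2}$,

$$\tilde v=\operatorname{Re}(fZ_\ell),\qquad\tilde E=\operatorname{Re}(f_0\,\mathcal MG\,Z_\ell),\qquad s=|f|\,(|Z_\ell|+1/r).$$

Since $\partial_rf/f$ is bounded and its imaginary part is bounded below, $|\tilde v|+|\partial_r\tilde v|\ge|fZ_\ell|/C$. This gives the first condition of (3.9) if $N=2$, because then $|Z_\ell|=1$. If $N\ge3$, then $\ell=1$, and (2.4) provides the remaining term $|f|/r$. The other two conditions hold with $\delta=C\tau^{-3}$. We take $Y=ve^\Phi$ for $r\ge b\tau/2$ and $Y=Y_0$ for $r\le b\tau/2$, and let $w_1$ be the potential given by Lemma 3.3. ∎

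**Proof of Theorems 3.1 and 3.2.** For $x\in\overline\Omega$ and $t<T$ close to $T$, define

$$\tau=\frac1{b^2(T-t)},\qquad X=b\tau x,\qquad y(x,t)=\Gamma(x,t)\,Y(X,\tau),\qquad\Gamma=\tau^{N/2}e^{b^2\tau|x|^2/4}.$$

We have $\partial_t\Gamma=\Delta\Gamma$, $2\nabla\Gamma=b^2\tau x\,\Gamma$ and $d\tau/dt=b^2\tau^2$. Hence

$$\partial_ty-\Delta y=b^2\tau^2\,\Gamma\,(\partial_\tau Y-\Delta_XY).$$

By (3.13), $y$ vanishes on $\partial\Omega$ and, for $x\ne0$,

$$\partial_ty-\Delta y+Vy=0,\qquad V=b^2\tau^2W(X,\tau)=\frac{r^2W(X,\tau)}{|x|^2}.\tag{3.14}$$

Near the origin, $|\nabla\mathcal J_m|+|\mathcal J_m|/r=O(r^{\nu_m-N/2})$, which is square integrable. Since $b<1$, the norm of $y(\cdot,t)$ in $\mathcal V_{\mu_1}$ is $O(\tau^Ce^{-3\tau/4})$, and it tends to zero as $t\to T$. Moreover $y(\cdot,t)\ne0$ for $t<T$, because $Y=Y_0$ for $r\le b\tau/2$. This proves (3.8).

For Theorem 3.2, take $c=0$. Then $\mathcal J_1$ is smooth at the origin, so (3.14) holds in all of $\Omega$. We have $|V|\le C\tau^2\mathbf 1_{\{|x|\le C/\tau\}}+C/\tau$, which is bounded in $L^{N/2}(\Omega)$.

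For Theorem 3.1, let $\Lambda=1$ if $N=2$ and $\Lambda=\log(1+\kappa)$ if $N\ge3$. Take

$$c=\kappa+\tfrac12C_0\sqrt\kappa\,\Lambda .$$

Since $\log2\le\Lambda\le\sqrt\kappa$, for $C_0$ large we have $c_*\le c\le C_0\kappa$. Increasing $C_0$, Lemma 3.4(iii) gives $r^2|w|+1\le\frac12C_0\sqrt\kappa\,\Lambda$. Also $r^2|w_1|\le C/\tau\le1$ for large $\tau$. By (3.7),

$$\lambda\alpha=\kappa\le r^2W\le\kappa+C_0\sqrt\kappa\,\Lambda\le\lambda\beta .$$

So $F=r^2W/\lambda$ takes values in $[\alpha,\beta]$. It equals $c/\lambda$ near $x=0$ for each $t<T$. As $t\to T$, it tends to $c/\lambda$ uniformly outside every neighborhood of the origin. We fix $t_0$ close to $T$, and extend $F$ to earlier times by a smooth convex interpolation with $c/\lambda$. Finally, (3.14) and the density of $C_c^\infty(\Omega\setminus\{0\})$ in $\mathcal V_{\mu_\lambda}$ show that $y$ is a solution in the sense of Definition 2.1. ∎

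## 4. Uniqueness results

In this section $\Omega$ is any bounded open set. We show that the assumptions of Theorem 3.1 cannot be substantially weakened.

**Theorem 4.1.** *There is an absolute constant $\delta_0>0$ such that backward uniqueness holds for (1.2), with $(F,\mu)\in\mathcal F_\alpha^\beta(Q_T)$, in each of the following cases.*

(a) *$N\ge2$, $0\in\Omega$, $\mu=\mu_\lambda$, and*

$$\lambda(\beta-\alpha)(\sigma^{-1}+\sigma^{-2})\le\delta_0,\qquad\sigma=\big(\lambda\alpha+(N-2)^2/4\big)^{1/2}.$$

*This holds in particular if $\kappa=\lambda\alpha\ge1$ and $\sqrt\kappa\,(\beta/\alpha-1)\le\delta_0/2$.*

(b) *$N\ge2$, $0\in\Omega$, $\mu=\mu_\lambda$, and $F$ is continuous at every point of $\{0\}\times[0,T]$.*

(c) *$N\ge3$ and $\mu=m(x)\,dx$, where $m\in L^{N/2}(\Omega)$ is bounded outside a compact subset of $\Omega$.*

Let $V_0=0$, or let $V_0=\kappa|x|^{-2}$ with any $\kappa>0$. We denote by $H_0$ and $H$ the self-adjoint operators $-\Delta+V_0$ whose form domains are, respectively,

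$$\mathcal V_0=H^1(\mathbb R^N)\cap L^2(V_0\,dx),\qquad\mathcal V=H^1_0(\Omega)\cap L^2(V_0\,dx).$$

The following criterion combines the convex weights of Lees and Protter [13] with a localization in time adapted to the weight, in the spirit of [11].

**Proposition 4.2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $M(x)\ge0$ vanish outside a compact subset of $\Omega$. Assume that multiplication by $M$ is bounded from $\mathcal V_0$ to $L^2$, and that*

$$\|M(H_0-z)^{-1}M\|_{L^2\to L^2}\le1\qquad\forall z\in\mathbb C\setminus\mathbb R.\tag{4.15}$$

*If $|V(x,t)-V_0(x)|\le\delta_0M(x)^2+C_V$ for some constant $C_V$, then backward uniqueness holds for the solutions of $\partial_ty-\Delta y+Vy=0$ in $L^2(t_0,t_1;\mathcal V)$.*

**Proof.** By continuity in time, it is enough to show that a solution in $(-a_0,0)$ with $y(\cdot,0)=0$ vanishes for $t$ near $0$. We extend it by zero to $t>0$.

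Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi M=M$. Fix $a\in(0,\min\{a_0,1\})$ such that $\sqrt a\,(\|\nabla\chi\|_\infty+\|\Delta\chi\|_\infty)\le1$. For $D\ge1/a$, put

$$\varphi(t)=D^2(2at+t^2/2),\qquad P=\partial_t+H-\varphi' .$$

In the rest of the proof, norms of functions of $(x,t)$ are $L^2$ norms, and $C$ is an absolute constant. We claim that

$$\|Mv\|+D^{1/2}\|v\|\le C\big(\|g\|+D^{-1/2}\|f\|\big)\tag{4.16}$$

whenever $v\in L^2(\mathbb R;\mathcal V)$ and $g,f\in L^2$ are supported in $|t|\le a$, and $Pv=Mg+f$.

Take $\theta\in C_c^\infty(-1,1)$ real, with $\sum_{j\in\mathbb Z}\theta(t-j)^2=1$. Put $\theta_j(t)=\theta(Dt-j)$ and $\Lambda_j=\varphi'(j/D)$. Only the indices with $|j/D|\le2a$ play a role. For them, $0\le\Lambda_j\le4aD^2$, and $|\varphi'-\Lambda_j|\le D$ on $\operatorname{supp}\theta_j$.

Let $\xi$ be the Fourier variable of $t$, and let $\mathcal T$ be the multiplier $i\operatorname{sgn}\xi$. We define $S_j=(\partial_t+D\mathcal T+H_0-\Lambda_j)^{-1}$. This is the multiplier $(H_0-z)^{-1}$ with $z=\Lambda_j-i(\xi+D\operatorname{sgn}\xi)$, so that $|\operatorname{Im}z|\ge D$.

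For $g_0\in L^2(\mathbb R^N)$, test the equation $(H_0-z)u=Mg_0$ with $u$. Taking imaginary and real parts, and using (4.15), we get

$$D\|u\|^2\le\|g_0\|^2,\qquad\|H_0^{1/2}u\|^2\le(1+4aD)\|g_0\|^2 .$$

By Plancherel's theorem and duality,

$$\|MS_jM\|\le1,\qquad\|S_jM\|,\ \|MS_j\|\le D^{-1/2},\qquad\|\nabla S_jM\|,\ \|MS_j\operatorname{div}\|\le(5aD)^{1/2}.\tag{4.17}$$

Set $u_j=S_j(M\theta_jg)$ and $v_1=\chi\sum_j\theta_ju_j\in L^2(\mathbb R;\mathcal V)$. Then $Pv_1=Mg+f_1$, where

$$f_1=\sum_j\Big[\chi\theta_j(\Lambda_j-\varphi'-D\mathcal T)u_j+\chi\theta_j'u_j-\theta_j(2\nabla\chi\cdot\nabla u_j+u_j\Delta\chi)\Big].$$

By (4.17), the choice of $a$ and the finite overlap of the supports,

$$\|v_1\|\le CD^{-1/2}\|g\|,\qquad\|f_1\|\le CD^{1/2}\|g\|.$$

The function $v_2=v-v_1$ has compact support in time, and $Pv_2=f-f_1\in L^2$. By maximal regularity for $H$, both $\partial_tv_2$ and $Hv_2$ are in $L^2$. Integrating by parts and using $\varphi''=D^2$, we get

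$$\|Pv_2\|^2=\|\partial_tv_2\|^2+\|(H-\varphi')v_2\|^2+D^2\|v_2\|^2 .$$

Hence $D\|v_2\|\le\|f\|+\|f_1\|$, which proves the bound for $D^{1/2}\|v\|$ in (4.16).

To estimate $Mv$, we write

$$\chi\theta_jv=S_j\Big[M\theta_jg+\chi\theta_jf+(\varphi'-\Lambda_j+D\mathcal T)(\chi\theta_jv)+\chi\theta_j'v-2\operatorname{div}(\theta_jv\nabla\chi)+\theta_jv\Delta\chi\Big].$$

By (4.17),

$$\|M\theta_jv\|\le\|\theta_jg\|+D^{-1/2}\|\theta_jf\|+CD^{1/2}\|v\,\mathbf 1_{\operatorname{supp}\theta_j}\|.$$

Squaring and summing in $j$ completes the proof of (4.16).

Finally, take $v=e^\varphi\eta y$, where $\eta(t)$ is smooth, vanishes for $t\le-a$ and equals $1$ for $t\ge-a/2$. Then $Pv=Mg+f$, with

$$|g|\le\delta_0M|v|,\qquad|f|\le C_V|v|+e^\varphi|\eta'y|.$$

If $C\delta_0\le1$ and $D$ is large, (4.16) gives $D\|v\|\le2C\|e^\varphi\eta'y\|$. Since $\varphi$ is increasing in $[-a,0]$, we deduce

$$D\,\|y\|_{L^2(\Omega\times(-a/2,0))}\le2C\|\eta'y\|.$$

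Letting $D\to\infty$, we conclude that $y=0$ in $(-a/2,0)$. ∎

To apply this criterion we use the resolvent estimate of Burq, Planchon, Stalker and Tahvildar-Zadeh [3]. We repeat their multiplier argument, because we need the dependence on $\kappa$.

**Lemma 4.3.** *Let $N\ge2$, $V_0=\kappa|x|^{-2}$ with $\kappa>0$, and $\sigma=(\kappa+(N-2)^2/4)^{1/2}$. Then*

$$\big\||x|^{-1}(H_0-z)^{-1}|x|^{-1}\big\|_{L^2\to L^2}\le\sigma^{-1}+\sigma^{-2}\qquad\forall z\in\mathbb C\setminus\mathbb R .$$

**Proof.** Write $z=-\zeta^2$, with $\varepsilon=\operatorname{Re}\zeta>0$, and decompose in spherical harmonics. It suffices to prove $\|u/r\|\le(\nu^{-1}+\nu^{-2})\|rg\|$ in $L^2(0,\infty)$, where $\nu\ge\sigma$, $g\in C_c^\infty(0,\infty)$, and

$$-u''+(\nu^2-\tfrac14)r^{-2}u+\zeta^2u=g .$$

Here $u$ is a multiple of $\sqrt r\,I_\nu(\zeta r)$ near zero and of $\sqrt r\,K_\nu(\zeta r)$ near infinity, so no boundary terms appear below.

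The function $w=e^{\zeta r}u$ solves $-w''+2\zeta w'+(\nu^2-\frac14)r^{-2}w=e^{\zeta r}g$. Multiply by $2re^{-2\varepsilon r}\bar w'$, take real parts and integrate. With $\psi=(1+2\varepsilon r)e^{-2\varepsilon r}$, we get

$$\int_0^\infty\psi\Big(|w'|^2+\big(\nu^2-\tfrac14\big)\frac{|w|^2}{r^2}\Big)dr\le2\|rg\|\,\|e^{-\varepsilon r}w'\|.$$

The left-hand side equals

$$\int_0^\infty\Big(\psi\Big|w'-\frac w{2r}\Big|^2+\nu^2\psi\frac{|w|^2}{r^2}-\psi'\frac{|w|^2}{2r}\Big)dr ,$$

and $\psi'\le0$. Setting $A_1=\|e^{-\varepsilon r}(w'-w/(2r))\|$ and $A_2=\|u/r\|$, we obtain

$$A_1^2+\nu^2A_2^2\le\|rg\|\,(2A_1+A_2).$$

Hence $\nu^2A_2^2\le\|rg\|^2+\|rg\|A_2$, which gives the result. ∎

**Proof of Theorem 4.1.** For (a), let $B$ be a ball centered at the origin with $\overline B\subset\Omega$. We apply Proposition 4.2 with

$$V_0=\lambda\alpha|x|^{-2},\qquad M=(\sigma^{-1}+\sigma^{-2})^{-1/2}|x|^{-1}\mathbf 1_B .$$

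Condition (4.15) follows from Lemma 4.3.

For (b), suppose that a solution vanishes at a time $t_*$. Take $V_0=\lambda F(0,t_*)|x|^{-2}$ and the corresponding $M$. By continuity, the condition on $V-V_0$ holds if $B$ is small and $t$ is close to $t_*$. So the solution vanishes in a left neighborhood of $t_*$, and therefore in its whole interval of definition.

For (c), we use the inequality of Kenig, Ruiz and Sogge [10]: for $N\ge3$, the norm of $(-\Delta-z)^{-1}$ from $L^{2N/(N+2)}(\mathbb R^N)$ to $L^{2N/(N-2)}(\mathbb R^N)$ is bounded independently of $z\in\mathbb C\setminus\mathbb R$. Take $V_0=0$ and $M^2=\beta\delta_0^{-1}m\,\mathbf 1_{\{m>n\}}$. For large $n$, the function $M$ has compact support in $\Omega$ and $\|M^2\|_{L^{N/2}}$ is as small as we wish. Hölder's inequality then gives (4.15). ∎

**Remark 4.4.** In the unit disc, for $\kappa\ge1$, Theorems 3.1 and 4.1(a) show that the critical value of $\beta/\alpha-1$ lies between two absolute multiples of $\kappa^{-1/2}$. By (b), the function $F$ of Theorem 3.1 cannot be continuous. For $N\ge3$, the density $|x|^{-2}$ belongs to weak $L^{N/2}$, and by (c) it cannot be replaced by a density in $L^{N/2}$ which is bounded near the boundary.

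## 5. Application to a control problem with final observation

Given $t_0\in(0,T)$ and $y_d\in L^2(\Omega)$, we consider the final-time cost of [4], now with the source as control:

$$I(F,\mu)=\inf\Big\{\int_\Omega|y(x,T)-y_d|^2dx\ :\ f\in L^2(0,T;H^{-1}(\Omega)),\ f=0\text{ in }(t_0,T)\Big\}.$$

Here $y$ solves (1.1) with $A=I$ and zero initial and boundary data. Although the cost of each fixed source passes to the limit under homogenization, the infimum may not.

**Proposition 5.1.** *Under the assumptions of Theorem 3.1, with $\Omega$ the unit ball, let $\mu^n=\min\{n,\lambda|x|^{-2}\}dx$. There exist $F$ with values in $[\alpha,\beta]$, $t_0\in(0,T)$ and $y_d\ne0$ such that*

$$I(F,\mu^n)=0\quad\forall n,\qquad I(F,\mu_\lambda)=\int_\Omega|y_d|^2dx .$$

*Nevertheless, for every $f\in L^2(0,T;H^{-1}(\Omega))$, the states for $(F,\mu^n)$ converge to the state for $(F,\mu_\lambda)$ in $L^2(\Omega)$, at every time.*

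**Proof.** Let $F_*,y_*,t_0$ be given by Theorem 3.1. For $t\in(t_0,T)$, put

$$F(x,t)=F_*(x,T+t_0-t),\qquad p(x,t)=y_*(x,T+t_0-t),$$

and take $F=\alpha$ for $t\le t_0$. Then $p$ solves the adjoint equation for $(F,\mu_\lambda)$, with $p(\cdot,t_0)=0$. We choose $y_d=p(\cdot,T)\ne0$. Every admissible state satisfies

$$\int_\Omega y(x,T)\,y_d\,dx=\int_\Omega y(x,t_0)\,p(x,t_0)\,dx=0 .$$

So $f=0$ is optimal, which gives the value of $I(F,\mu_\lambda)$.

For $\mu^n$, let $p_T$ be orthogonal to all admissible final states, and let $p_n$ be the adjoint solution with final value $p_T$. Every function of $C_c^\infty(\Omega)$ is the value at $t_0$ of an admissible state, so $p_n(\cdot,t_0)=0$. The potential is bounded, and Proposition 4.2 with $V_0=M=0$, applied in reversed time, gives $p_T=0$. Thus the admissible final states are dense, and $I(F,\mu^n)=0$.

Finally, for fixed $f$, the states $y_n$ are bounded in $L^2(0,T;H^1_0(\Omega))$, and $\int_0^T\!\int_\Omega y_n^2\,d\mu^n\,dt$ is bounded. Since $\mu^n$ increases to $\mu_\lambda$, every weak limit belongs to $L^2(0,T;\mathcal V_{\mu_\lambda})$. Test functions supported away from the origin identify this limit as the state for $(F,\mu_\lambda)$. By Proposition 3.2 of [4], the states of a sequence of problems of the form (1.1) which converges in this sense converge strongly in $L^2(\Omega)$ at every time. ∎
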